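# Sharp Bounds on Etiologic Heterogeneity for the Subtype-Free Average Causal Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure may affect the subtypes of a disease differently. The Subtype-Free Average Causal Effect (SF-ACE) is the effect on one subtype among those who would be free of the other subtypes under both exposure levels. It is known to be identified for two subtypes when the exposure can neither prevent a case nor change its subtype. In this paper, we determine what the data reveal when this assumption is weakened or dropped, for any number of subtypes and arbitrary covariates. Our main result gives closed-form sharp bounds on the difference between two SF-ACEs, which measures etiologic heterogeneity. These bounds can be far tighter than those obtained by subtracting sharp bounds for the two effects. The formula holds on the risk ratio scale for every number of subtypes. On the difference scale, it holds for two subtypes, or under disease monotonicity, or when the disease risks under the two exposure levels sum to at most one half. We give a longer finite formula for other cases. We also show that sharply bounding the contrast between one SF-ACE and the average of the others is NP-hard.

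**Keywords:** principal stratification, partial identification, competing risks, disease subtypes

## 1 Introduction

Tumors with the same clinical diagnosis can arise through different molecular pathways, and a risk factor need not act on all pathways alike. Colorectal cancer (CRC), for example, is classified by microsatellite instability (MSI) into an MSI-high and a non-MSI-high subtype. Whether smoking has the same effect on both is a question of etiologic heterogeneity.

To give this question a causal meaning, Sasson et al. (2022) introduced the SF-ACE, a principal stratum effect (Frangakis and Rubin, 2002). They measured heterogeneity by the difference $\theta$ between the SF-ACEs of two subtypes. Their main result identifies both effects under *S-Monotonicity*, which requires that anyone who would have the disease when unexposed would have the same subtype when exposed. For weaker assumptions, they expressed the effects through unidentified subtype-switching probabilities. The set of values of $\theta$ compatible with the data was left undetermined.

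In this paper, we find this set. The difficulty is that $\theta$ is a difference of two ratios with different unidentified denominators. General methods for bounding a principal stratum effect treat a single ratio, and the distribution that maximizes one SF-ACE need not minimize the other.

We show that, under broad conditions, the two numerators can be moved to their extreme values together without decreasing $\theta$. The remaining optimization reduces to a line segment and can be solved explicitly. The result allows any number of subtypes, any covariate distribution, and a separate degree of departure from S-Monotonicity for each subtype. It reduces to the identification formula of Sasson et al. (2022) when there is no departure.

Section 2 sets up the notation, and Section 3 reviews related work. Section 4 presents the bounds and a hardness result for contrasts of many subtypes. Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in the Appendix.

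## 2 Preliminaries

Let $A\in\{0,1\}$ be the exposure and $\mathbf X$ the measured covariates. The potential outcome $Y(a)\in\{0,1,\dots,K\}$, with $K\ge2$, records the disease subtype under $A=a$, where $0$ means no disease. We assume throughout that $Y=Y(A)$, that $A$ is independent of each $Y(a)$ given $\mathbf X$ (weak ignorability), and that $0<\Pr(A=1\mid\mathbf X)<1$. The conditional distributions of $Y(0)$ and $Y(1)$ are then identified by
$$r_k=\Pr(Y=k\mid A=0,\mathbf X),\qquad c_k=\Pr(Y=k\mid A=1,\mathbf X).$$
We suppress the argument $\mathbf X$ and write $\Delta=r_0-c_0$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a set $S$ of subtypes, $g(S)$ means $\sum_{k\in S}g_k$, and similarly for other quantities. The set of all subtypes is $[K]$.

The SF-ACE for subtype $k$ compares the risks of that subtype under the two exposure levels within the stratum $\{Y(0),Y(1)\in\{0,k\}\}$. Let $p_{jk}=\Pr[Y(0)=j,Y(1)=k]$, and define
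$$\tau_k=\frac{N_k}{D_k},\qquad N_k=p_{0k}-p_{k0},\qquad
D_k=\begin{cases}p_{00}+p_{0k}+p_{k0}+p_{kk}&\text{on the difference scale,}\\ p_{k0}+p_{kk}&\text{on the risk ratio (RR) scale.}\end{cases}$$
Then $\tau_k$ is $\text{SF-ACE}^{(k)}_D$ on the difference scale and $\text{SF-ACE}^{(k)}_{RR}-1$ on the RR scale. On either scale, the heterogeneity between two subtypes, labeled 1 and 2, is $\theta=\tau_1-\tau_2$. We write $n_k$ and $d_k$ for the versions of $N_k$ and $D_k$ conditional on $\mathbf X$.

## 3 Review of existing approaches

### 3.1 Identification under monotonicity

S-Monotonicity for subtype $k$ states that $Y(0)=k$ implies $Y(1)=k$. The weaker *D-Monotonicity* states that $Y(0)=k$ implies $Y(1)\neq0$. For $K=2$ and S-Monotonicity for both subtypes, Sasson et al. (2022, Proposition 1) proved
$$\text{SF-ACE}^{(k)}_D=\frac{\mathbb E[c_k-r_k]}{\mathbb E[c_0+c_k]},\tag{1}$$
and they showed that $\text{SF-ACE}^{(k)}_{RR}=\mathbb E[c_k]/\mathbb E[r_k]$. Their Propositions 2 and 3 give the effects as functions of two switching probabilities, such as $\lambda_1=\Pr[Y(1)=2\mid Y(0)=1]$.

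More recently, Koch and Imai (2026) characterized the support restrictions that identify a joint distribution of potential outcomes, or a linear functional of it. Hashimoto et al. (2026) bounded joint probabilities under monotonicity assumptions by linear programming.

### 3.2 Bounds for principal causal effects

Zhang and Rubin (2003) bounded the survivor average causal effect, and Long and Hudgens (2013) used covariates to narrow bounds on principal effects. Ji et al. (2023) developed covariate-assisted bounds through optimal transport duality.

The closest work to ours is Semenova et al. (2026). They characterize the sharp bound on one principal stratum effect, with arbitrary covariates and an unidentified stratum size, as the root of a scalar equation. Proposition 1 below can be viewed as an explicit solution of that problem for a single SF-ACE. Their approach uses the fact that fixing the value of one ratio is a linear restriction on the latent distribution. Fixing $\theta$ is not such a restriction.

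Qi and Xiong (2026) studied when sharp bounds can be subtracted, for two population means in a different model. In optimization, sums of two linear ratios over a polytope can be handled by parametric methods (Konno et al., 1991), but the general problem is NP-hard (Matsui, 1996). We are not aware of earlier sharp bounds on $\theta$.

## 4 Sharp bounds for the SF-ACE

### 4.1 Relaxing S-Monotonicity

Fix constants $\Lambda_k\in[0,1]$ and a possibly empty set $\mathcal D\subseteq[K]$.

**Assumption 1** (Bounded violation of S-Monotonicity). *For every subtype $k$, $\Pr[Y(0)=k,\,Y(1)\ne k\mid\mathbf X]\le\Lambda_kr_k$.*

**Assumption 2** (D-Monotonicity on $\mathcal D$). *For every $k\in\mathcal D$, $p_{k0}=0$.*

Setting $\Lambda_k=0$ gives S-Monotonicity for subtype $k$. Setting $\Lambda_k=1$ gives D-Monotonicity if $k\in\mathcal D$, and no restriction otherwise. All $3^K$ combinations are therefore covered, along with intermediate models. Caps on violations of monotonicity have been used in other settings; see Semenova et al. (2026) and the references there. Define
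$$m_k=\Lambda_kr_k,\qquad o_k=r_k-m_k,\qquad g_k=c_k-o_k,\qquad f_k=m_k\mathbb 1\{k\notin\mathcal D\}.$$
Among the unexposed cases of subtype $k$, a mass $o_k$ must keep its subtype under exposure, and at most $f_k$ may become disease-free.

A law of $(\mathbf X,Y(0),Y(1))$ is *compatible* if it has the observed distribution of $\mathbf X$, has conditional margins $(r_k)$ and $(c_k)$, and satisfies Assumptions 1 and 2. Every such law reproduces the observed data when $A$ is drawn from its observed conditional distribution, independently of the potential outcomes given $\mathbf X$. We show in Section A.1 that a compatible law exists if and only if, almost surely,
$$g_k\ge0\ \text{ for all }k,\qquad\Delta+f([K])\ge0.\tag{2}$$

We exclude only effects that are always undefined or always at an end of their range.

**Assumption 3** (Non-degeneracy). *For each effect under study, some compatible law gives a risk difference in $(-1,1)$, or a risk ratio in $(0,\infty)$, according to the scale.*

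The *sharp bounds* on an estimand are its infimum and supremum over the compatible laws under which it is defined. These laws form a convex set, so every value between the bounds is attained.

### 4.2 The terms in the bounds

Group the subtypes into three *classes*, $1$, $2$ and $*$. Classes 1 and 2 each hold at most one subtype, and class $*$ holds the rest. The quantities $m,o,g,f$ are summed within a class and are zero for an empty class. Let
$$\nu_1=\min\{g_1,\ r_0,\ \Delta+f_2+f_*\},\qquad \nu_2=\max\{-f_2,\ -c_0,\ \Delta-g_1-g_*\},\qquad\nu_*=\Delta-\nu_1-\nu_2.$$
We will see that $\nu_1$ is the largest possible $n_1$, that $\nu_2$ is the smallest possible $n_2$, and that they can be attained together. For $k\in\{1,2,*\}$, with sums taken over the classes, put
$$\rho_k=m_k-\nu_k^-,\qquad\gamma_k=g_k-\nu_k^+,\qquad T=\sum_k\rho_k,\qquad\zeta=r_0-\sum_k\nu_k^+,$$
$$u_k=\min(\rho_k,\gamma_k),\qquad e_k=\rho_k+\gamma_k-T.$$
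The scale enters through
$$\begin{array}{lll}\text{difference scale:}&d_k^0=o_k+\zeta+|\nu_k|,&\kappa_k=\min(\zeta,\ \gamma_k,\ f_k-\nu_k^-);\\ \text{RR scale:}&d_k^0=o_k+\nu_k^-,&\kappa_k=0.\end{array}$$
Next, let
$$\begin{aligned}l_1&=\max(e_1,-\kappa_2-\kappa_*),&\quad w_1&=\kappa_1+\min(u_1,-e_2),\\ l_2&=\max(e_2,-\kappa_1-\kappa_*),&\quad w_2&=\kappa_2+\min(u_2,-e_1).\end{aligned}$$
Once the numerators are at their extreme values, $d_k-d_k^0$ ranges over $[l_k,u_k]$ for $k=1,2$. The conflict between the two denominators is measured by
$$\ell^{++}=0,\qquad\ell^{+-}=(u_1-l_2-w_1)^+,\qquad\ell^{-+}=(u_2-l_1-w_2)^+,\qquad\ell^{--}=(-l_1-l_2-2\kappa_*)^+.$$

Finally, we average over the covariates. Let $\bar N_k=\mathbb E[\nu_k]$. Set $\sigma_1=-1$ if $\bar N_1>0$ and $\sigma_1=+1$ otherwise. Set $\sigma_2=-1$ if $\bar N_2<0$ and $\sigma_2=+1$ otherwise. Define
$$B_k=\begin{cases}\mathbb E[d_k^0+u_k],&\sigma_k=+1,\\ \mathbb E[d_k^0+l_k],&\sigma_k=-1,\end{cases}\qquad\qquad L=\mathbb E[\ell^{\sigma_1\sigma_2}].$$
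All of these quantities are identified. In the formulas below, a positive number divided by zero is $+\infty$. The proofs show that no other division by zero occurs.

### 4.3 Bounds for a single effect

**Proposition 1.** *Under Assumptions 1–3, the following hold on either scale.*

*(a) The sharp upper bound on $\tau_k$ is $\bar N_1/B_1$, computed with subtype $k$ in class 1 and class 2 empty. The sharp lower bound is $\bar N_2/B_2$, computed with subtype $k$ in class 2 and class 1 empty.*

*(b) If $m([K])=0$ almost surely, the bounds coincide. They give (1) on the difference scale and the risk ratio $\mathbb E[c_k]/\mathbb E[r_k]$ on the RR scale. Conversely, suppose that $r_0>0$ and that the inequalities in (2) are strict, almost surely. If $m([K])>0$ with positive probability, then $\tau_k$ is not identified.*

Thus, away from the boundary cases in part (b), relaxing S-Monotonicity for any one subtype destroys identification for all of them.

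### 4.4 Bounds for the heterogeneity

Place subtypes 1 and 2 in classes 1 and 2. For $t\in[0,1]$, define
$$D_1(t)=B_1-\sigma_1tL,\qquad D_2(t)=B_2-\sigma_2(1-t)L,\qquad\psi(t)=\frac{\bar N_1}{D_1(t)}-\frac{\bar N_2}{D_2(t)}.$$
The following is our main result.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, together with at least one of the following:*

*(i) the effects are on the RR scale;*

*(ii) $K=2$, or D-Monotonicity is assumed for all subtypes;*

*(iii) $p_{00}\ge1/2$ under every compatible law.*

*Then the sharp upper bound on $\theta$ is $\sup_{0<t<1}\psi(t)$. It equals the largest of $\psi(0+)$, $\psi(1-)$ and*
$$\psi^*=\frac{\Big(\sigma_1\sqrt{|\bar N_1|}+\sigma_2\sqrt{|\bar N_2|}\Big)^2}{L-\sigma_1B_1-\sigma_2B_2},\tag{3}$$
*where $\psi^*$ is included only if the linear equation*
$$\sqrt{|\bar N_2|}\,D_1(t)=\sqrt{|\bar N_1|}\,D_2(t)\tag{4}$$
*has a unique root and this root lies in $(0,1)$. The sharp lower bound is obtained by interchanging the two subtypes and changing the sign.*

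For two subtypes, the setting of Sasson et al. (2022), the proposition covers both scales and all nine combinations of monotonicity assumptions. Condition (iii) holds whenever $\Pr[Y(0)\ne0]+\Pr[Y(1)\ne0]\le1/2$, so it can be checked from the data.

**Example 1.** Let $K=2$, and impose no monotonicity. In a covariate stratum of probability $2/3$, let $(r_0,r_1,r_2)=(1,0,0)$ and $(c_0,c_1,c_2)=(\frac14,\frac12,\frac14)$. In the other stratum, let both vectors equal $(0,\frac12,\frac12)$. The only free parameter is $x=6p_{11}=6p_{22}\in[0,1]$.

On the difference scale, $\tau_1=2/(3+x)$ and $\tau_2=1/(2+x)$. Subtracting their sharp bounds gives $[0,\frac13]$, whereas the identified set for $\theta$ is
$$\big[\tfrac16,\ 3-2\sqrt2\big]\approx[0.167,\ 0.172].$$
The upper end is (3), with $\bar N_1=\frac13$, $\bar N_2=L=\frac16$ and $B_1=B_2=\frac12$. It is irrational, so no linear or linear-fractional program with rational coefficients has this value.

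On the RR scale, $\tau_1=2/x$ and $\tau_2=1/x$. Subtraction gives the whole real line, whereas the identified set is $[1,\infty)$. Under D-Monotonicity, this comparison is unchanged when both strata are diluted with people who are disease-free under both exposure levels. It therefore also arises for arbitrarily rare diseases.

**Example 2.** Some condition is needed for $K\ge3$ on the difference scale. Take $K=3$, no monotonicity, and three strata with probabilities $0.1$, $0.7$ and $0.2$. In the first two, $(Y(0),Y(1))$ equals $(0,2)$ and $(1,1)$, respectively. In the third, $Y(0)$ is uniform on $\{0,3\}$ and $Y(1)$ is uniform on $\{0,1\}$. With $x=10p_{01}\in[0,1]$, we have $\theta=x/8-1/(2-x)$. This is largest at $x=0$, where $N_1$ is smallest.

Such cases are covered by a less compact formula. Write $v=(n_1,d_1,n_2,d_2)$.

**Proposition 3.** *There is a fixed finite set $\Omega\subset\mathbb R^4$ with the following property. Suppose that Assumptions 1 and 2 hold and that $D_1,D_2>0$ under every compatible law. For $\omega\in\Omega$, let $v_\omega$ be the value of $v$ that maximizes $\omega\cdot v$ given $\mathbf X$. It is unique and is obtained from a $4\times4$ transportation problem. The sharp bounds on $\theta$ are its extreme values on the segments joining two of the points $\mathbb E[v_\omega]$. On each segment, they occur at an endpoint or at the root of one linear equation.*

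### 4.5 Contrasts of many subtypes

Researchers may also wish to compare one subtype with all the others. The exact problem then becomes computationally hard, although a simple approximation is available for rare diseases. For $S\subseteq[K]$, let
$$F(S)=\min\{g(S),\ r_0,\ \Delta+f(S^c)\}.\tag{5}$$

**Proposition 4.** *Consider the difference scale.*

*(a) Let $K$ and a rational observed distribution with finitely many covariate values be given as input. It is NP-hard to decide whether the sharp upper bound on $(K-1)^{-1}\sum_{k<K}\tau_k-\tau_K$ is at least a given rational number. This holds both without monotonicity and under D-Monotonicity for all subtypes.*

*(b) Suppose that Assumptions 1 and 2 hold and that $\epsilon=\Pr[Y(0)\ne0]+\Pr[Y(1)\neq0]<1$. Let $\omega_1\ge\dots\ge\omega_K$, and put $\omega_{K+1}=0$. The sharp upper bound on $\sum_k\omega_k\tau_k$ differs from*
$$\sum_{j=1}^K(\omega_j-\omega_{j+1})\,\mathbb E[F(\{1,\dots,j\})]$$
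*by at most $\max_k|\omega_k|\,\epsilon^2/(1-\epsilon)$.*

The expression in part (b) has the form of the greedy solution of Edmonds (1970).

## 5 Numerical illustration

We consider smoking and CRC, with non-MSI-high CRC as subtype 1 and MSI-high CRC as subtype 2. We take risks per 100,000 people of $(r_1,c_1)=(620,781)$ and $(r_2,c_2)=(77,114)$. These values approximately reproduce the doubly-robust estimates reported by Sasson et al. (2022). We ignore sampling error and use no covariates; covariate information could only narrow the intervals.

| Assumptions | $\text{SF-ACE}^{(1)}_D$ | $\text{SF-ACE}^{(2)}_D$ | $\theta$ |
|---|---|---|---|
| S-Monotonicity for both | 161.2 | 37.3 | 123.9 |
| D-Monotonicity for 1, S-Monotonicity for 2 | [161.2, 198.2] | [0, 37.3] | [123.9, 198.2] |
| D-Monotonicity for both | [84.2, 198.4] | [0, 114.9] | [−30.7, 198.4] |
| $\Lambda_1=1$, $\Lambda_2=3/4$, $\mathcal D=\emptyset$ | [103.4, 256.2] | [−58.6, 96.1] | [7.3, 314.8] |
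| None | [84.2, 275.5] | [−78.1, 115.6] | [−31.5, 353.6] |

*Table 1: Sharp bounds on the difference scale, per 100,000 people.*

At these values, the conclusion $\theta>0$ needs no assumption on subtype 1. It suffices that at least a quarter of the unexposed MSI-high cases would also have been MSI-high cases under smoking. In this table, unlike Example 1, subtracting the separate bounds loses nothing.

Compatibility also restricts the switching probabilities. In the second row, $p_{12}\le c_2-r_2$, so $\lambda_1\le37/620\approx0.06$. Sasson et al. (2022) examined values up to $0.17$ under the same assumptions.

## 6 Discussion

The SF-ACE remains informative about heterogeneity well beyond the assumptions that identify it. For a pair of subtypes, the sharp bounds are explicit functions of the outcome probabilities already used for standardization. Proposition 4 shows that no efficiently computable exact formula covers all linear contrasts, unless P = NP.

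Our results concern identification, and we have not developed confidence intervals. Inference must account for the minima and maxima in Section 4.2 and for denominators near zero on the RR scale. Time-to-event outcomes and exposures with more than two levels also remain to be studied.

## Appendix A: Proofs and additional theory

Sections A.1–A.3 work at a fixed value of $\mathbf X$. Every choice made there selects a point from a nonempty polytope with a fixed constraint matrix and a measurable right-hand side. Taking the lexicographically smallest admissible point makes the choice measurable in $\mathbf X$.

### A.1 Conditional tables

Take the conditional distribution of $(Y(0),Y(1))$, and subtract $o_k$ from each diagonal cell $(k,k)$ with $k\ge1$. Denote the resulting entries by $z$ in cell $(0,0)$, $a_k$ in cell $(0,k)$, $b_k$ in cell $(k,0)$, and $s_{jk}$ in the *inner* cells $j,k\ge1$. Compatibility is equivalent to nonnegativity together with
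$$z+\sum_ka_k=r_0,\quad z+\sum_kb_k=c_0,\quad a_k+\sum_js_{jk}=g_k,\quad b_k+\sum_js_{kj}=m_k,\quad b_k\le f_k.\tag{A.1}$$
We call a nonnegative solution a *table*, and write $s_k=s_{kk}$. Then $n_k=a_k-b_k$, $\sum_kn_k=\Delta$, and
$$d_k=o_k+z+a_k+b_k+s_k\ \ \text{(difference)},\qquad d_k=o_k+b_k+s_k\ \ \text{(RR)}.$$

Condition (2) is clearly necessary for (A.1). For sufficiency, note that $\Delta=g([K])-m([K])$. If $\Delta\ge0$, take $z=c_0$ and $b=0$, and split $\Delta$ among the $a_k$ in proportion to $g_k$. If $\Delta<0$, take $z=r_0$ and $a=0$, and split $-\Delta$ among the $b_k$ in proportion to $f_k$. The remaining row and column sums are nonnegative and have equal totals, so the inner cells can be filled.

Pooling subtypes into class $*$ gives a table of the same form. Conversely, a pooled table can be expanded. Split $a_*$ in proportion to $g_k$ and $b_*$ in proportion to $f_k$. Then split the inner row and column of class $*$ in proportion to $m_k-b_k$ and $g_k-a_k$. This preserves $(n_1,d_1,n_2,d_2)$, so we may work with pooled tables.

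### A.2 Attaining the two numerators

A *move from class $i$ to class $j\ne i$* is one of the following operations. Each stated change has the same sufficiently small size.

- **M1**, available if $a_j<g_j$ and $a_i>0$. Raise $a_j$ and lower $a_i$. Lower a positive $s_{hj}$ and raise $s_{hi}$.
- **M2**, available if $b_j>0$ and $b_i<f_i$. Lower $b_j$ and raise $b_i$. Lower a positive $s_{ih}$ and raise $s_{jh}$.
- **M3**, available if $b_j>0$ and $a_i>0$. Lower $b_j$ and $a_i$. Raise $z$ and $s_{ji}$.
- **M4**, available if $a_j<g_j$, $b_i<f_i$ and $z>0$. Raise $a_j$ and $b_i$, and lower $z$. Lower positive cells $s_{hj}$ and $s_{ih'}$, and raise $s_{hh'}$. Changes to coinciding cells are added.

The required positive cells exist by (A.1) and $f_i\le m_i$. Each move preserves (A.1), raises $n_j$ by one unit, lowers $n_i$ by one unit, and leaves the other numerators unchanged. The changes in the denominators are listed below, where $k$ is any third class and $J=\mathbb 1\{h=h'=k\}$.

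| Move | $d_j$, RR | $d_i$, RR | $d_k$, RR | $d_j$, difference | $d_i$, difference | $d_k$, difference |
|---|---|---|---|---|---|---|
| M1 | $0$ or $-1$ | $0$ or $1$ | $0$ | $0$ or $1$ | $0$ or $-1$ | $0$ |
| M2 | $0$ or $-1$ | $0$ or $1$ | $0$ | $0$ or $-1$ | $0$ or $1$ | $0$ |
| M3 | $-1$ | $0$ | $0$ | $0$ | $0$ | $1$ |
| M4 | $0$ or $-1$ | $0$ or $1$ | $J$ | $0$ or $-1$ | $0$ or $-1$ | $J-1$ |

**Lemma 1.** *For every table and every set $S$ of classes, $n(S)\le F(S)$, with $F$ as in (5). If the inequality is strict, a move from outside $S$ into $S$ is available.*

*Proof.* We have $n(S)\le a(S)\le\min\{g(S),r_0\}$ and $n(S)=\Delta-n(S^c)\le\Delta+f(S^c)$.

If $n(S)<F(S)$, there are $j\in S$ with $n_j<g_j$ and $i\notin S$ with $n_i>-f_i$. The latter means that $a_i>0$ or $b_i<f_i$. Suppose that no move into $S$ is available. Then $b$ vanishes on $S$, since otherwise M2 or M3 would apply. Hence $a_j<g_j$, so $a$ vanishes on $S^c$, since otherwise M1 would apply. Hence $b_i<f_i$, and the absence of M4 gives $z=0$. But then $n(S)=a(S)=r_0$, a contradiction. ∎

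Since $\nu_1=F(\{1\})$ and $\nu_2=\Delta-F(\{1,*\})$, every table has $n_1\le\nu_1$ and $n_2\ge\nu_2$. If either inequality is strict, a move is available in one of the directions
$$2\to1,\qquad *\to1,\qquad2\to*.\tag{A.2}$$

**Lemma 2.** *Every table can be replaced by one with $n=\nu$ as follows. Let $\alpha\geq0$ be the increase in $n_1$, let $\beta\ge0$ be the decrease in $n_2$, and let $\delta_k$ be the change in $d_k$.*

*(a) On the RR scale, $-\alpha\le\delta_1\le0\le\delta_2$. Moreover, $\delta_2\le\beta$ unless subtype 2 is in $\mathcal D$ and all three classes are nonempty.*

*(b) On the difference scale, if one class is empty or all $f_k$ vanish, then $|\delta_1|\le\alpha$ and $|\delta_2|\le\beta$.*

*(c) On the difference scale in general, $|\delta_1|,|\delta_2|\le\alpha+\beta$.*

*When class 1 or 2 is empty, its denominator is ignored.*

*Proof.* In each case, the inequalities define a closed convex cone of changes. Among tables whose change from the original lies in this cone, choose one maximizing $n_1-n_2$. If $n\ne\nu$, a move in (A.2) is available. It suffices to find such a move whose change lies in the cone, because it would increase $n_1-n_2$.

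In (c), every move in (A.2) qualifies. In (b), either there is no third class or only M1 is available, so again every such move qualifies.

In (a), the only possible exception is M4 with $J=1$, which requires three nonempty classes. In the direction $2\to1$, it alters only the denominator of class $*$, which is irrelevant. In either of the other directions, it requires $s_{21}>0$ and $z>0$. In particular, $a_1<g_1$ and $b_2<m_2$.

If the direction is $2\to*$, then $b_2<f_2$, so M4 from 2 to 1 is available instead. If the direction is $*\to1$ and $2\notin\mathcal D$, then $b_2<m_2=f_2$, and the same alternative is available. If the direction is $*\to1$ and $2\in\mathcal D$, the move increases $d_2$, which the cone allows. ∎

### A.3 The range of the denominators

**Lemma 3.** *Among tables with $n=\nu$, the pair $(y_1,y_2)=(d_1-d_1^0,\ d_2-d_2^0)$ ranges exactly over the polygon*
$$l_k\le y_k\le u_k\ \ (k=1,2),\qquad y_1-y_2\le w_1,\qquad y_2-y_1\le w_2,\qquad y_1+y_2\ge-2\kappa_*.\tag{A.3}$$
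*Each of the four bounds $l_1,u_1,l_2,u_2$ is attained.*

*Proof.* A table with $n=\nu$ has
$$a_k=\nu_k^++\eta_k,\qquad b_k=\nu_k^-+\eta_k,\qquad z=\zeta-H,\qquad H=\sum_k\eta_k,$$
with $\eta_k\ge0$. Its inner row sums are $\rho_k-\eta_k$ and its inner column sums are $\gamma_k-\eta_k$, each with total $T-H$.

Replacing $(\eta_k,s_k)$ by $(0,s_k+\eta_k)$ for all $k$, and $z$ by $\zeta$, gives another table. This leaves the RR denominators unchanged. On the RR scale we may therefore take $\eta=0$, in agreement with $\kappa=0$. On the difference scale, (A.1) requires $\eta_k\le\kappa_k$. On both scales,
$$y_k=s_k+2\eta_k-H.$$

At most one $\kappa_k$ is positive. Otherwise, a table with $\eta=0$ would admit M4 in one of the directions (A.2), contradicting the extremality of $\nu$. For the same reason, $\kappa_*>0$ implies $\gamma_1=0$. Consequently, every $\eta$ with $0\le\eta_k\le\kappa_k$ has $H\le\zeta$ and is feasible.

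We next use the supply–demand theorem (Gale, 1957). Nonnegative row and column sums with equal totals can be realized on a given set of cells if and only if each set of rows has total at most that of the columns it can reach. Remove $s_1$ and $s_2$ from the margins and forbid those two cells. Any nonempty set of rows other than $\{1\}$ and $\{2\}$ reaches all columns. The feasible values of $(s_1,s_2)$ are therefore given by
$$0\le s_k\le u_k-\eta_k,\qquad s_1-s_2\ge e_1-2\eta_1+H,\qquad s_2-s_1\ge e_2-2\eta_2+H.\tag{A.4}$$
We will also use
$$e_1+e_2=-\rho_*-\gamma_*\le0,\qquad u_2-e_2=\min(\rho_1+\rho_*,\ \gamma_1+\gamma_*)\ge u_1,\tag{A.5}$$
and the symmetric inequality $u_1-e_1\ge u_2$.

*Case 1: $\kappa_2=\kappa_*=0$.* Here $H=\eta_1$. The constraints become $y_1\le u_1$ and
$$\max\{0,\ -y_2,\ y_1-y_2+e_2\}\le H\le\min\{\kappa_1,\ y_1,\ u_2-y_2,\ y_1-y_2-e_1\}.$$
Compare each lower bound with each upper bound. After discarding the inequalities implied by (A.5) and $\kappa_1,u_2\ge0$, we obtain
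$$e_1^+\le y_1\le u_1,\qquad\max(e_2,-\kappa_1)\le y_2\le u_2,$$
$$y_1-y_2\le\kappa_1-e_2,\qquad y_2-y_1\le-e_1,\qquad y_1+y_2\ge0.$$
The first line implies $y_1-y_2\le\kappa_1+u_1$ and $y_2-y_1\le u_2$. Hence this system is (A.3).

*Case 2: $\kappa_1=\kappa_*=0$.* Interchange 1 and 2 in the preceding calculation.

*Case 3: $\kappa_*>0$.* Here $H=\eta_*$ and $\gamma_1=u_1=s_1=0$. Also, $e_1=-\rho_2-\rho_*\le-u_2-\kappa_*$, so the middle constraint in (A.4) is redundant. Since $y_1=-H$ and $y_2=s_2-H$, the remaining constraints are
$$-\kappa_*\le y_1\le0,\qquad0\le y_2-y_1\le u_2,\qquad y_2\ge e_2.$$
In this case $l_1=-\kappa_*$, $l_2=\max(e_2,-\kappa_*)$, $w_1=\min(0,-e_2)$ and $w_2=u_2$. The displayed constraints thus follow from (A.3), and they imply each inequality in (A.3).

It remains to attain the four bounds. By (A.5), the choice $\eta=0$ and $(s_1,s_2)=(u_1,u_2)$ satisfies (A.4), which attains both upper bounds. Next take $\eta=(0,\kappa_2,\kappa_*)$. The smallest possible $s_1$ is the Fréchet bound $(e_1+H)^+$, which gives $y_1=\max(e_1,-H)=l_1$. The argument for $l_2$ is symmetric. ∎

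Fix the signs $\sigma_1,\sigma_2$, and write $\ell=\ell^{\sigma_1\sigma_2}$. Define the *shortfalls* by $\xi_k=u_k-y_k$ if $\sigma_k=+1$, and by $\xi_k=y_k-l_k$ if $\sigma_k=-1$.

**Lemma 4.** *Every table with $n=\nu$ satisfies $\xi_1,\xi_2\ge0$ and $\xi_1+\xi_2\ge\ell$. Every point of the segment from $(0,\ell)$ to $(\ell,0)$ is attained.*

*Proof.* In the new coordinates, (A.3) restricts each of $\xi_1$, $\xi_2$, $\xi_1+\xi_2$ and $\xi_1-\xi_2$ to an interval. By the definition of $\ell$, the lower ends of the first three intervals may be taken to be $0$, $0$ and $\ell$.

By Lemma 3, the polygon contains points $(0,q)$ and $(q',0)$, and necessarily $q,q'\ge\ell$. At $(0,\ell)$, we have $\xi_1=0$, $\xi_2\in[0,q]$, $\xi_1+\xi_2\in[\ell,q]$ and $\xi_1-\xi_2\in[-q,q']$. All four restrictions therefore hold. The same argument applies to $(\ell,0)$, and the polygon is convex. ∎

### A.4 Proofs of Propositions 1 and 2

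Define $(P_k,M_k)=(D_k+N_k,\ D_k)$ on the RR scale and $(P_k,M_k)=\frac12(D_k+N_k,\ D_k-N_k)$ on the difference scale. Both are nonnegative, $N_k=P_k-M_k$, and $\tau_k$ is increasing in $P_k$ and decreasing in $M_k$.

Averaging the laws in Assumption 3 gives a compatible law $Q^\circ$ with $P_k,M_k>0$ for all the effects under study. Mixing any other compatible law with a small amount of $Q^\circ$ shows that, to prove a bound, it suffices to consider laws with this positivity property.

#### A.4.1 Proof of Proposition 2

*Step 1: moving the numerators.* Let $Q$ be such a law. Apply Lemma 2 at each $\mathbf X$ to obtain a compatible law $Q'$ with $n=\nu$, and hence with numerators $\bar N_1,\bar N_2$. The inequalities in Lemma 2 are preserved by expectation. We now use $\alpha,\beta,\delta_k$ for the expected changes.

Under (i), and under (ii) on the difference scale, $P_1$ does not decrease, $M_1$ does not increase, and $M_2$ does not decrease. Also, $P_2$ does not increase, except possibly on the RR scale with $2\in\mathcal D$. In that exceptional case, $N_2$ is nonnegative and does not increase, while $D_2$ does not decrease. Thus, in all these cases, $\tau_1$ does not decrease, $\tau_2$ does not increase, and $P_1,M_2>0$ under $Q'$. The value $\tau_1=+\infty$ is allowed.

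Under (iii) on the difference scale, consider the segment from $Q$ to $Q'$. Along it, $p_{00}\ge1/2$ and $p_{00}+|N_k|\le D_k\le1$. Therefore
$$\frac{D_k-|N_k|}{D_k^2}\ge p_{00}\ge\frac12,\qquad\frac{|N_k|}{D_k^2}\le\frac1{4p_{00}}\le\frac12.$$
By Lemma 2(c), the derivative of $\theta$ along the segment is
$$\frac{\alpha}{D_1}-\frac{N_1\delta_1}{D_1^2}+\frac{\beta}{D_2}+\frac{N_2\delta_2}{D_2^2}\ \ge\ \alpha\left(\frac{D_1-|N_1|}{D_1^2}-\frac{|N_2|}{D_2^2}\right)+\beta\left(\frac{D_2-|N_2|}{D_2^2}-\frac{|N_1|}{D_1^2}\right)\ge0.$$
Hence $\theta(Q')\ge\theta(Q)$ in every case, and $P_1,M_2>0$ under $Q'$.

*Step 2: moving the denominators.* Under $Q'$, we have $D_k=B_k-\sigma_k\mathbb E[\xi_k]$. Lemma 4 gives $\mathbb E[\xi_k]\ge0$ and $\mathbb E[\xi_1]+\mathbb E[\xi_2]\ge L$. We can therefore choose $t\in[0,1]$ with $tL\le\mathbb E[\xi_1]$ and $(1-t)L\le\mathbb E[\xi_2]$. For this $t$,
$$\sigma_kD_k(t)\ge\sigma_kD_k(Q'),\qquad k=1,2.$$
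By the choice of signs, $\bar N_1/D_1-\bar N_2/D_2$ is nondecreasing in each $\sigma_kD_k$. Hence $\psi(t)\ge\theta(Q')$.

We check that $\psi(t)$ is defined. Lemma 4 shows that, for every $t$, the shortfalls $(t\ell,(1-t)\ell)$ give a compatible law $Q_t$ with numerators $\bar N_k$ and denominators $D_k(t)$. For the chosen $t$:

- If $\bar N_2\ge0$, then $D_2(t)\ge D_2(Q')\ge M_2(Q')>0$.
- If $\bar N_2<0$, then $D_2(t)\ge-\bar N_2>0$.
- If $\bar N_1\le0$, then $D_1(t)\ge D_1(Q')\ge P_1(Q')>0$.

Thus $\psi$ is defined and continuous at this $t$, with values in $(-\infty,\infty]$. A nonnegative affine function on $[0,1]$ that is positive somewhere is positive on $(0,1)$, so $\psi$ is also defined throughout $(0,1)$. It follows that $\theta(Q)\le\sup_{0<t<1}\psi(t)$.

*Step 3: sharpness.* For $t\in(0,1)$, the compatible laws $(1-\varepsilon)Q_t+\varepsilon Q^\circ$ have positive denominators. Their values of $\theta$ tend to $\psi(t)$ as $\varepsilon\downarrow0$, including when $\psi(t)=+\infty$. The bound is therefore sharp.

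*Step 4: the closed form.* If $L=0$, then $\psi$ is constant. Otherwise both denominators are positive on $(0,1)$, and
$$\psi'(t)=L\left(\frac{|\bar N_2|}{D_2(t)^2}-\frac{|\bar N_1|}{D_1(t)^2}\right).$$
So $\psi$ is monotone unless (4) has a unique root and that root lies in $(0,1)$.

At such a root, $D_k(t)=\chi\sqrt{|\bar N_k|}$ for some $\chi>0$. Put $\Gamma=\sigma_1\sqrt{|\bar N_1|}+\sigma_2\sqrt{|\bar N_2|}$. The difference of the two sides of (4) has slope $-\sigma_1\sigma_2L\Gamma$, so $\Gamma\neq0$. Finally,
$$\psi(t)=-\Gamma/\chi,\qquad\chi\Gamma=\sigma_1D_1(t)+\sigma_2D_2(t)=\sigma_1B_1+\sigma_2B_2-L,$$
which gives (3). The lower bound follows by applying the result to $\tau_2-\tau_1$. ∎

#### A.4.2 Proof of Proposition 1

For part (a), one class is empty, so Lemma 2(a) or 2(b) applies. Follow Steps 1–3 above for the single effect under study. For the upper bound, take $t=0$, which gives $\xi_1=0$. For the lower bound, take $t=1$, which gives $\xi_2=0$.

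For part (b), if $m([K])=0$, the only table has $a_k=c_k-r_k$, $z=c_0$ and $b=s=0$. This gives the stated formulas.

For the converse, Lemmas 1 and 2 show that the largest and smallest values of $n_k$ are
$$\min\{g_k,\ r_0,\ \Delta+f(\{k\}^c)\}\qquad\text{and}\qquad\max\{-f_k,\ -c_0,\ \Delta-g(\{k\}^c)\}.$$
Subtracting each term of the maximum from each term of the minimum gives
$$\begin{array}{lll}g_k+f_k,&g_k+c_0,&m([K]),\\ r_0+f_k,&r_0+c_0,&c_0+g(\{k\}^c),\\ \Delta+f([K]),&r_0+f(\{k\}^c),&f(\{k\}^c)+g(\{k\}^c).\end{array}$$
All nine are positive where $m([K])>0$. Hence $N_k(Q^\circ)$ differs from at least one of the two extreme values of $N_k$.

Apply Lemma 2 in the corresponding direction. Then $P_k$ and $M_k$ move weakly in opposite directions, and at least one moves strictly. The midpoint of $Q^\circ$ and the resulting law has $P_k,M_k>0$ and a different value of $\tau_k$. ∎

### A.5 Proof of Proposition 3

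The argument combines the use of edge directions (Onn and Rothblum, 2004) with a standard edge property of sums of two ratios (see Konno et al., 1991).

The pooled tables form a $4\times4$ transportation polytope with upper bounds on some cells. Each edge is parallel to an alternating cycle, which has at most one $+1$ and one $-1$ in every row. Each coordinate of $v$ involves at most two rows. Thus every edge of the image polytope $V(\mathbf X)\subset\mathbb R^4$ is parallel to a vector in $Z=\{-2,\dots,2\}^4\setminus\{0\}$.

Let $\Omega$ contain one point from each connected component of $\{\omega:\omega\cdot\upsilon\ne0\text{ for all }\upsilon\in Z\}$. Within a component, the maximizer of $\omega\cdot v$ over $V(\mathbf X)$ is unique and does not change, because optimality of a vertex depends only on the signs of $\omega$ on its incident edges.

Let $V$ be the convex set of attainable vectors $\mathbb E[v]$. It contains each $\mathbb E[v_\omega]$. For a dense set of directions, one of these points maximizes the corresponding linear function over $V$. Hence $V$ is their convex hull.

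Take a maximizer of $\theta$ on $V$, and intersect $V$ with the hyperplane on which $\tau_2$ has its value at that maximizer. The ratio $\tau_1$ attains its maximum over this intersection at a vertex. That vertex is a vertex of $V$ or lies on an edge of $V$, and it also maximizes $\theta$. The same reasoning applies to the minimum.

Along any segment, $\theta'=C_1/D_1^2-C_2/D_2^2$, where $C_k=N_k'D_k-N_kD_k'$ is constant. A stationary point therefore solves the linear equation $\sqrt{|C_2|}\,D_1=\sqrt{|C_1|}\,D_2$. ∎

### A.6 Proof of Proposition 4

*Part (a).* We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $I_1,\dots,I_J$ with sum $2I$, it asks whether some subset has sum $I$. As in Sahni (1974), convexity will force each variable to an endpoint.

Let $K=J+1$ and $\varepsilon=1/[2J(1+2I)^2]$. Put $\mu_k=\varepsilon J(1+I_k)$ for $k\le J$, and $\mu_K=\varepsilon(1+I)^2$. All of these are at most $1/2$. Create the following covariate strata, and then normalize their masses:

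- a stratum of mass $1/2$ with $(Y(0),Y(1))=(0,0)$;
- for each $k\le K$, a stratum of mass $\mu_k$ with outcomes $(0,k)$, and one of mass $1/2-\mu_k$ with outcomes $(k,k)$;
- for each $k\le J$, a stratum of mass $2I_k$ in which $Y(0)$ and $Y(1)$ are each uniform on $\{k,K\}$.

Let the exposure have probability $1/2$ in every stratum. The construction has polynomial size, and every law with these margins satisfies D-Monotonicity.

The last stratum indexed by $k$ contributes the same arbitrary mass $x_k\in[0,I_k]$ to cells $(k,k)$ and $(K,K)$. With $y=\sum_kx_k$, the contrast equals
$$\varepsilon\left[\sum_{k=1}^J\frac{1+I_k}{1+x_k}-\frac{(1+I)^2}{1+y}\right].$$
Now
$$\frac{1+I_k}{1+x_k}\le1+I_k-x_k,\qquad\frac{(1+I)^2}{1+y}\ge1+2I-y.$$
The first inequality is an equality exactly when $x_k\in\{0,I_k\}$, and the second exactly when $y=I$. The maximum, which is attained by compactness, is thus at most $\varepsilon(J-1)$. It equals this number if and only if a partition exists.

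*Part (b).* Work with unpooled tables, and choose one maximizing $\sum_jn(\{1,\dots,j\})$. Any move to a subtype of lower index would increase this sum. By Lemma 1, the table therefore attains $F(\{1,\dots,j\})$ for every $j$. Since $n([K])=\Delta$ for every table, summation by parts shows that the expression in part (b) is the maximum of $\sum_k\omega_kN_k$.

Under every compatible law, $1-\epsilon\le p_{00}\le D_k\le1$ and $\sum_k|N_k|\le1-p_{00}\le\epsilon$. Hence
$$\Big|\sum_k\omega_k(\tau_k-N_k)\Big|\le\max_k|\omega_k|\,\frac{\epsilon}{1-\epsilon}\sum_k|N_k|\le\max_k|\omega_k|\,\frac{\epsilon^2}{1-\epsilon}.$$
Taking suprema completes the proof. ∎
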